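# Controllability of Order Three Is the Threshold for Local Stabilization with One Action per Sample in Control-Affine Systems with Polytopic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Sequential Action Control (iSAC) adds one constant action to a stored input at each sample, and its stability results are stated for a sufficiently small sampling time $t_s$. This paper asks whether controllability guarantees that such a sampling time exists, allowing any rule for choosing the actions. We consider $C^2$ control-affine systems with inputs in a polytope that are locally controllable of order $k$, meaning that the minimum time to the origin is $O(|x|^{1/k})$. For $k\le3$ the answer is yes: a suitable rule gives local asymptotic stability, and convergence under small decaying disturbances. For $k=4$ it is no. Some polynomial systems cannot be stabilized with any bounded number of switchings per unit time, and whether a given one can is undecidable. For $k>3$, if the steering inputs depend continuously on the state, nearby states can still be brought to the origin with an excursion of size $O(t_s^{2/(k-3)})$. This exponent is optimal for every odd $k\ge5$. The positive results use a selection rule different from that of iSAC. The negative results cover every rule.

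## I. Introduction

Sequential Action Control [1] builds the input of a nonlinear system from actions, which are constant values with a freely chosen application time and duration. Its iterative version, due to Tzorakoleftherakis and Murphey [2], remembers earlier actions and adds one at each sample. They state convergence results for controllable systems, with and without decaying disturbances, for sufficiently small $t_s$. Their analysis also assumes a nondegeneracy of the costate, which they relate to controllability. In simulation they find that their contractive constraint sometimes fails near the equilibrium, and they list an insufficiently small $t_s$ among the possible causes.

Behind this lies a question that does not depend on how actions are selected: *can every controllable system be asymptotically stabilized with a bounded number of actions per unit time?*

Earlier work answers neighboring questions. Asymptotically controllable systems admit sample-and-hold stabilizers [3], [4], but a fixed period is only guaranteed to bring the state near the origin. A fixed period suffices under suitable homogeneity [5]. Exact reachability survives fine sampling under regularity conditions [6], but this does not keep small states small once the period is fixed. The closest result is due to Kawski [7], who showed that small-time local controllability can require more and more switchings as the time tends to zero. A stabilizer has no deadline, so it could in principle spread those switchings out. A uniform bound on the variation of local steering inputs appears as a hypothesis in [8].

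This paper answers the question for $C^2$ control-affine systems with polytopic input sets, in terms of the integer order $k$ of local controllability.

1. If $k\le3$, one action per sample always suffices for local asymptotic stability (Theorem 1). No bracket condition or homogeneity is assumed.
2. If $k=4$, the necessary switching rate can be infinite. Among polynomial systems its finiteness is undecidable, and it has no computable bound when finite (Theorem 2).
3. If $k>3$ and the steering inputs are continuous in the state, local convergence is possible with excursions $O(t_s^{2/(k-3)})$. For odd $k\ge5$ no better exponent holds (Theorems 3 and 4).

To our knowledge these statements are new. The second concerns the existence of any controller, unlike the undecidability of stability for a given predictive controller [9].

Section II defines the controllers, and Section III converts measurable inputs into actions. Section IV states the stability results. Section V gives the examples and discusses limitations, and Section VI concludes. Proofs are collected in the Appendix.

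## II. Preliminaries – Sequential Action Controllers

We consider

$$\dot x=f(x,u)=g(x)+h(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U. \tag{1}$$

**Assumption 1.** The maps $g,h$ are $C^2$, and $g(0)=0$. The set $\mathcal U$ is a compact convex polytope containing $0$, with vertices $v_1,\dots,v_q$.

This assumption holds throughout. It includes the box constraints of [2].

**Definition 1.** System (1) is *locally controllable of order $k$* if there are $c,t_0>0$ such that, for $0<t\le t_0$, every state with $|x|\le ct^k$ can be steered to $0$ in time $t$ by a measurable input. It is *continuously* so if, for each $t$, this input can be chosen as a continuous function of $x$ with values in $L^1$.

Order $k$ implies every higher order.

**Definition 2.** Fix a horizon $T>0$ and sample times $t_i=it_s$. A *sequential action controller* stores an input, initially zero, and applies it to (1). At each $t_i$ it may overwrite the stored input on one subinterval of $[t_i,t_i+T]$ with one constant value in $\mathcal U$. The choice may depend on all states measured so far.

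The controller *stabilizes* (1) if for every $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|<\delta$ implies

$$|x(t)|\le\varepsilon\ \text{ for all } t\ge0,\qquad x(t)\to0. \tag{2}$$

With zero nominal control, iSAC is such a controller. Our lower bounds use only the following feature of its input.

**Definition 3.** An input has *rate $r$* if it is piecewise constant with at most $r$ switching times in every interval of length one. The *stabilizing rate* $r^*$ is the least integer $r$ such that, for every $\varepsilon>0$, every sufficiently small initial state admits an input of rate $r$ satisfying (2). If there is no such integer, $r^*=\infty$.

A switching time in $[a,a+1]$ is an endpoint of an action chosen during $[a-T,a+1]$. Every sequential action controller therefore produces inputs of rate

$$r\le 2(T+1)/t_s+2. \tag{3}$$

Periodic sample-and-hold controllers also have finite rate, as do event-triggered holds with a positive minimum inter-event time.

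## III. From Measurable Inputs to Actions

### A. Approximation by few pieces

Write $\Phi^u(x)$ for the final state reached from $x$ under an input $u$. For local statements we may cut off $g$ and $h$ outside a ball, because trajectories move at bounded speed.

**Proposition 1.** Suppose $g,h$ have compact support, and put $\kappa=(n+1)q^2$. There is $C_0>0$ with the following property. For every $t\le1$, integer $L\ge1$ and measurable input $u$ on $[0,t]$, some input $v$ on $[0,t]$ with at most $\kappa L$ constant pieces satisfies

$$|\Phi^v(x)-\Phi^u(x)|\le C_0t^3/L^2\quad\text{for all }x. \tag{4}$$

If $u_\theta$ depends continuously in $L^1$ on a parameter $\theta$ in a compact subset of $\mathbb R^n$, then $v_\theta$ can be taken to be a fixed sequence of vertices with durations continuous in $\theta$. At most $\kappa L$ of these durations are nonzero for each $\theta$.

*Proof:* See Appendix A.

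Second-order approximation for two noncommuting fields was obtained in [10]. Our proof records the precedence relations between modes, as in [11], and applies Carathéodory's theorem to one mode at a time. The factor $t^3$ in (4) is the source of the threshold.

### B. Storing a burst of actions

Suppose $Nt_s\le T/4$. At time $t_i$, choose an input with at most $N$ pieces and duration at most $T/4$. A sequential action controller can apply it starting at $t_i+T/4$, by storing one piece at each of $t_i,\dots,t_{i+N-1}$. We call this a *burst*.

Bursts can be repeated in cycles of length $\Delta=t_s\lfloor T/t_s\rfloor\in[T/2,T]$, with zero input between them. This is where the memory introduced in [2] is used.

## IV. Stability Analysis

### A. Order at most three

Here the plant may be disturbed: $\dot x=f(x,u)+\eta(t)$, with $\eta$ unknown to the controller.

**Theorem 1 (Stabilization).** Let (1) be locally controllable of order three, and let $T>0$. There are $\delta,C>0$ such that, for every sufficiently small $t_s$, some sequential action controller has the following property. If $|x(0)|+\|\eta\|_\infty\le\delta$, then

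$$\sup_{t\ge0}|x(t)|\le C\big(|x(0)|+\|\eta\|_\infty\big)^{1/3},$$

and $x(t)\to0$ whenever $\eta(t)\to0$. In particular, $r^*<\infty$.

For $\eta=0$, any compact set of states that can be steered to the origin can be included in the region of attraction by taking $t_s$ small enough.

*Proof:* See Appendix B.

### B. Order four

An instance of Post's correspondence problem consists of $s$ pairs $(\alpha_j,\beta_j)$ of words in the digits $1,2$. A solution is a nonempty sequence of indices along which the $\alpha$-words and the $\beta$-words concatenate to the same word. Let $K$ be the least number of indices in a solution, with $K=\infty$ if there is none. Whether $K<\infty$ is undecidable, even for $s=5$ [12].

**Theorem 2 (Stabilizing Rate at Order Four).** From each instance one can compute a system (1) of dimension $3s+14$, with rational polynomial data of degree at most three and with $\mathcal U$ a cube, such that:

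1. The system is locally controllable of order four, and every state can be steered to the origin.
2. Its stabilizing rate satisfies $3K\le r^*\le3K+3$.
3. For any $T>0$, a stabilizing sequential action controller exists for some $t_s>0$ if and only if $K<\infty$.

*Proof:* The system is given in Section V-B and analyzed in Appendix C.

The single pair $(1,2)$ already gives $r^*=\infty$. With $s=5$, the existence of a stabilizing sampling time is undecidable in dimension 29, even when controllability of order four is known.

Nor can "sufficiently small" be made effective. Suppose an algorithm always returned a positive rational $t_s$ that works for $T=1$ whenever some sampling time does. Then (3) would give a computable bound on $K$ when $K$ is finite, and a finite search would decide Post's problem.

### C. The excursion at higher orders

When $r^*=\infty$, arbitrarily small states may have to make an excursion of fixed size before they can converge. The next result bounds that size.

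**Theorem 3 (Excursion Bound).** Let (1) be continuously locally controllable of order $k>3$, and let $T>0$. There is $C$ such that, for every sufficiently small $t_s$, some sequential action controller brings a neighborhood of the origin exactly to the origin by time $T$, with

$$\sup_{t\ge0}|x(t)|\le C\,t_s^{2/(k-3)}. \tag{5}$$

The neighborhood depends on $t_s$. Without the continuity hypothesis, (5) can still be achieved from a neighborhood, but convergence is not asserted.

*Proof:* See Appendix D.

## V. Examples

### A. A system that must oscillate

For an integer $m\ge1$, consider the state $(y,z)\in\mathbb R^3\times\mathbb R$ and

$$\dot y=u\in[-1,1]^3,\qquad \dot z=y_1^2+y_2^2+y_3^{2m}+12\,y_3^m\,y_1u_2. \tag{6}$$

Loops in the $(y_1,y_2)$ plane lower $z$ only while $y_3\ne0$, and holding $y_3\ne0$ raises $z$. Spreading the loops over a longer time therefore does not help.

**Theorem 4 (Sharpness).** System (6) is globally controllable, and continuously locally controllable of order $k=2m+1$.

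Let $m\ge2$. Suppose that every unit interval splits into at most $r+1$ intervals on each of which $u_2$ does not change sign. Then every trajectory with $z(0)>0$ that converges to the origin satisfies

$$\sup_{t\ge0}|y_3(t)|>\varepsilon_r:=\big(288\,k\,(r+1)\big)^{-2/(k-3)}. \tag{7}$$

*Proof:* See Appendix E.

By (3), the exponent in (5) is optimal for every odd $k\ge5$. Only sign changes are counted, so polynomial holds of bounded degree do not remove the obstruction.

**Corollary 1.** The following hold for (6) with $m\ge2$.

1. Add the decaying disturbance $\delta/(1+t)$ to $\dot z$, for any $\delta>0$. Then no input of finite rate makes the state converge to the origin, from any initial state.
2. Let the running cost $l(t,x)$ and the terminal cost be continuous, nonnegative and zero at $x=0$. Assume $l(t,x)\ge M(x)$ for a continuous positive definite $M$. Fix any $T$ and $t_s\le T$, and let $J_i$ be the predicted cost after the action at $t_i$. For all sufficiently small $z_0>0$, no sequential action controller starting at $(0,z_0)$ can have $J_0$ at most the cost of zero input and also satisfy the contractive constraint of [2],
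$$J_i-J_{i-1}\le-\int_{t_{i-1}}^{t_i}l\,dt\quad\text{for all }i\ge1.$$

*Proof:* See Appendix F.

Controllability therefore cannot replace the costate assumption in [2], however the cost, horizon and sampling time are tuned.

**Remark 1.** Free durations are essential in Theorem 1. For $m=1$, system (6) has order three, and $\dot z\ge y_2^2-36y_3^2u_2^2$. If $u$ is held constant for a full period $t_s$, then $\int y_2^2\ge t_s^3u_2^2/12$ over that period. Hence $z$ cannot decrease from sample to sample while $|y_3|\le t_s/21$. One action per sample stabilizes this system, but no periodic zero-order hold does.

### B. A system that searches for a Post correspondence

The construction uses the matrix encoding of words from [13] and the idea of computing with piecewise constant derivatives from [14].

Write $0.\alpha$ for the decimal fraction with digits $\alpha$, and $|\alpha|$ for the length of $\alpha$. Put

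$$M_j=\begin{pmatrix}1&0&0\\0.\alpha_j&10^{-|\alpha_j|}&0\\0.\beta_j&0&10^{-|\beta_j|}\end{pmatrix}.$$

Take a directed graph with nodes $\mathrm{in},\mathrm{out},B,C,A_1,\dots,A_s$ and the following edges, labeled by matrices:

$$\mathrm{in}\xrightarrow{M_j}A_j,\quad A_j\xrightarrow{I}B,\quad B\xrightarrow{I/2}C,\quad C\xrightarrow{M_j}A_j,\quad B\xrightarrow{I}\mathrm{out}.$$

All labels are invertible and entrywise nonnegative. Two distinct edges share at most one node.

Each node $\nu$ carries a *register* $R_\nu\cong\mathbb R^3$, and $y=(y^\nu)$ ranges over their direct sum. A superscript $\nu$ places a vector in $R_\nu$. A *mode* $\mu$ consists of a direction $b_\mu$ and a subspace $S_\mu$. The modes come in groups:

- The *start* group has direction $e_1^{\rm in}$, with $S_\mu$ its span.
- Each edge $\nu\xrightarrow{M}\nu'$ has a group with directions $-e_i^\nu+(Me_i)^{\nu'}$, $i=1,2,3$, and $S_\mu=R_\nu\oplus R_{\nu'}$.
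- The *finish* group has directions $-e_1^{\rm out}$ and $-(e_2+e_3)^{\rm out}$, with $S_\mu$ the span of both.

Let $\xi=(y,w)$ with $w\in\mathbb R$. The inputs are scalars $u_\mu$ and $u_0$, and vectors $u^+,u^-$ of the same dimension as $\xi$. All input components lie in $[0,1]$. The system, with state $(\xi,z)$, is

$$\dot\xi=\Big(\sum_\mu u_\mu b_\mu,\ u_0-\sum_\mu u_\mu\Big)+u^+-u^-,\qquad \dot z=\ell(\xi,u)-(\mathbf 1^Ty)^3, \tag{8}$$

where

$$\ell=w^2+\big(1-u_0+\mathbf 1^T(u^++u^-)\big)|\xi|^2+\sum_\mu u_\mu\operatorname{dist}(y,S_\mu)^2\ \ge0.$$

Near the origin, the quadratic loss $\ell$ outweighs the cubic term unless $y$ closely follows the graph without pausing. Such a motion can always return to zero in finite time after infinitely many switchings. It can do so after finitely many only by solving the Post instance.

### C. Discussion and Limitations

Theorems 1 and 3 are existence results. Their controllers start from steering inputs, so they have no closed form, and they do not enforce a cost decrease at each sample. They do not prove stability of the selection rule in [2].

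The threshold is a worst-case statement. Many systems of high order, such as chains of integrators with symmetric input bounds, have finite stabilizing rate.

We do not know the optimal exponent for even $k$. We also do not know whether continuity is needed for convergence in Theorem 3.

## VI. Conclusion

For $C^2$ control-affine systems with polytopic inputs, three is the largest integer order of local controllability that guarantees local stabilization with one action per sample. At order four, a suitable sampling time may not exist, and no algorithm can decide whether it does for polynomial systems. With continuous steering, convergence from nearby states remains possible at every order, at the price of an excursion whose worst-case size is determined here for all odd orders.

## Appendix

In Appendices A, B and D, $\Lambda$ is a Lipschitz constant of the cut-off fields $f(\cdot,u)$, uniform in $u\in\mathcal U$.

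### A. Proof of Proposition 1

We treat a family $u_\theta$, since a single input is a special case. Split $[0,t]$ into $L$ intervals of length $\tau=t/L$. It suffices to approximate the flow on each interval to $O(\tau^3)$ with $\kappa$ pieces. The errors then add to $O(e^\Lambda L\tau^3)$, which is (4).

*Reduction to vertices.* Divide one interval into $P\ge1/\tau$ equal parts. On each part, write the mean of $u_\theta$ as a convex combination of the vertices. The weights can be chosen continuously by triangulating $\mathcal U$. Apply $v_1,\dots,v_q$ in turn, for durations proportional to these weights.

Since $f$ is affine in $u$, the two flows differ by $O(\tau^2/P^2)$ on each part, and so by $O(\tau^3)$ on the interval. We now have a fixed sequence of vertices $v_{i_1},v_{i_2},\dots$ with continuous durations $\lambda_1(\theta),\lambda_2(\theta),\dots$.

*Expansion.* For $i\ne j$, put

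$$a_i=\sum_{p:\,i_p=i}\lambda_p,\qquad a_{ij}=\sum_{p<p':\,i_p=i,\ i_{p'}=j}\lambda_p\lambda_{p'}.$$

Then $a_{ij}+a_{ji}=a_ia_j$. With $f_i=f(\cdot,v_i)$, Taylor's formula gives the final state as

$$x+\sum_i\Big(a_if_i+\tfrac12a_i^2\,Df_i\,f_i\Big)(x)+\sum_{i\ne j}a_{ij}\,(Df_j\,f_i)(x)+O(\tau^3). \tag{9}$$

The remainder depends only on the $C^2$ bounds of the fields, and not on the number of pieces.

*Removing pieces.* Fix $i$, and freeze the durations of all other vertices. Write the durations of $v_i$ as $a_i\pi$, where $\pi$ is a probability vector. The $q-1$ numbers $a_{ij}$, $j\ne i$, are linear in $\pi$.

By Carathéodory's theorem, at any parameter $\theta_0$ these numbers are reproduced by a probability vector $\pi^{\theta_0}$ with at most $q$ nonzero entries. For $\theta$ near $\theta_0$, the durations $a_i(\theta)\pi^{\theta_0}$ reproduce $a_i$ exactly and each $a_{ij}$ to within $\tau^3$.

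Take a finite partition of unity subordinate to these neighborhoods, with at most $n+1$ functions nonzero at any point. The barycentric coordinates of a fine triangulation of $\mathbb R^n$ provide one. Average the vectors $\pi^{\theta_0}$ with these weights. By linearity the errors remain at most $\tau^3$. The new durations are continuous, and at most $(n+1)q$ of them are nonzero.

Do this for $i=1,\dots,q$ in turn. Each $a_i$ is unchanged, and so is the total duration. Each $a_{ij}$ changes only at steps $i$ and $j$, hence by at most $2\tau^3$. At most $\kappa$ pieces remain, and by (9) the flow has changed by $O(\tau^3)$. ∎

### B. Proof of Theorem 1

Choose $L$ with $e^{2\Lambda T}C_0/(cL^2)\le1/2$, and let $t_s\le T/(4\kappa L)$.

At the start of cycle $j$, measure $x_j=x(j\Delta)$. Predict the state $y$ at time $j\Delta+T/4$ under zero input and zero disturbance. Then $|y|\le e^{\Lambda T}|x_j|$. If $y=0$, do nothing. Otherwise put $t=(|y|/c)^{1/3}$, which is at most $\min(t_0,1,T/4)$ when $x_j$ is small.

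Take an input steering $y$ to $0$ in time $t$, approximate it by Proposition 1, and apply the result as a burst. The predicted state after the burst has norm at most

$$C_0t^3/L^2=C_0|y|/(cL^2).$$

Gronwall's inequality accounts for the rest of the cycle and for the disturbance:

$$|x_{j+1}|\le\tfrac12|x_j|+Te^{\Lambda T}\eta_j,\qquad \eta_j:=\sup_{[j\Delta,(j+1)\Delta]}|\eta|. \tag{10}$$

The speed is bounded during the burst, so throughout the cycle

$$|x|\le C_1\big(|x_j|^{1/3}+\eta_j\big). \tag{11}$$

For small $\delta$, induction in (10) gives $|x_j|\le|x_0|+2Te^{\Lambda T}\|\eta\|_\infty$, so every cycle is well defined. If $\eta_j\to0$, then (10) also gives $x_j\to0$. Both local claims now follow from (11). The constants do not depend on $t_s$.

For the last claim, use the original fields without cutoff. By compactness and continuous dependence, finitely many inputs bring the given compact set into the ball of radius $\delta/2$. Extend them by zero and average them over sampling intervals. The averages converge in $L^1$ as $t_s\to0$, and they use one action per sample. For small $t_s$ they bring the set into the ball of radius $\delta$ at a sample time. Use them when $|x(0)|>\delta$, and then start the cycles. ∎

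### C. Proof of Theorem 2

A *piece* is an interval of positive length on which the input is constant. A *loop* is a trajectory of $\xi$ with $\ell=0$ almost everywhere that starts and ends at $0$ and is nonzero in between.

A walk from in to out through $A_{j_1},\dots,A_{j_p}$ has $3p$ edges. The product of its labels sends $e_1$ to

$$2^{1-p}\big(1,\ 0.\alpha_{j_p}\!\cdots\alpha_{j_1},\ 0.\beta_{j_p}\!\cdots\beta_{j_1}\big). \tag{12}$$

This vector lies in the finish subspace exactly when $(j_p,\dots,j_1)$ is a solution.

**Controllability and the upper bound.** Set $u_0=1$ and $u^\pm=0$. Use the start mode for unit time to reach $e_1^{\rm in}$. A nonzero vector $\zeta\ge0$ in one register can be moved along an outgoing edge by giving the three modes of that edge the inputs $\zeta/\|\zeta\|_1$ for time $\|\zeta\|_1$. This takes one piece, has $\ell=0$, and leaves $M\zeta$ in the next register.

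Follow $\mathrm{in},A_1,B,C,A_1,B,C,\dots$ indefinitely. The first entry halves on each circuit, and the other two entries never exceed it. The total time is finite, so this is a loop with $y\ge0$. If $K<\infty$, we may instead follow a shortest solution and end with one piece of the finish group. That gives a loop with $y\ge0$ and $3K+2$ pieces.

Either loop changes $z$ by some amount $-\gamma<0$. For $a>0$, the trajectories $a\xi(t/a)$ and $-a\xi(-t/a)$ are also loops. Their durations are proportional to $a$, and they change $z$ by $-\gamma a^4$ and $+\gamma a^4$, respectively.

From any state, one piece using only $u^\pm$ brings $\xi$ to $0$ in time $\|\xi\|_\infty$. For small $\xi$, it changes $z$ by $O(|\xi|^3)$. A scaled loop then removes the remaining $z$ in time $O(|z|^{1/4})$. This proves item 1.

If $K<\infty$, this maneuver has at most $3K+3$ pieces, and its duration tends to zero with the state. Hence $r^*\le3K+3$. Applying it as a burst to the predicted state gives a stabilizing controller for $t_s\le T/(12K+12)$.

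**The lower bound.** We need two lemmas.

**Lemma 1.** On a piece with $\ell=0$ and $\xi\not\equiv0$, the speed $|\dot\xi|$ is at least a constant $\sigma>0$. A loop with finitely many pieces exists only if $K<\infty$, and it has at least $3K+2$ pieces.

*Proof.* On such a piece $\xi$ is affine in time, so it vanishes at most once. Hence $w\equiv0$, $u_0=1$ and $u^\pm=0$, and therefore $\sum u_\mu=1$. Also, $y$ stays in $S_\mu$ for each active mode $\mu$.

Only one group can be active. The start and finish subspaces meet only at $0$, so those two cannot be active together. Suppose an edge is active together with another group. Then $y$ stays in a single register $R_\nu$, and every active group is attached to $\nu$. The other endpoint of that edge is touched by no other active group. Its register therefore changes, which is a contradiction.

Within one group $\|\dot y\|_1\ge1$. This gives the speed bound.

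In a loop, merge consecutive pieces of the same group into *phases*. One phase can give way to another only when $y$ lies in a single register. During a phase of the edge $\nu\xrightarrow{M}\nu'$, the two registers change by $-\zeta$ and $M\zeta$, where $\zeta\ge0$ is the nonzero accumulated input. Starting from $y=0$, both registers would remain nonzero and the phase could not end. So the first phase is start or finish.

Suppose it is start. Consider a later phase that begins with a nonzero nonnegative vector in one register. A phase of an incoming edge could not end, because both its registers would remain nonzero. A phase of an outgoing edge can end only when the whole vector has been transferred, and the result is again nonzero and nonnegative. The motion thus follows a directed walk from in, starting with a positive multiple of $e_1$. It cannot return to in, so it must enter a finish phase before it can reach $0$. By (12), the walk encodes a solution, and there are at least $1+3K+1$ phases.

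Suppose instead that the first phase is finish. It produces a nonzero nonpositive vector in the finish subspace. Now phases of outgoing edges cannot end. A phase of an incoming edge can end only by replacing $-M\zeta$ with $-\zeta$ in the preceding register. The motion follows a walk backward, and it must reach a negative multiple of $e_1^{\rm in}$ before it can reach $0$. Reversing the walk and the signs gives the same conclusion. ∎

**Lemma 2.** Let $r<3K$ be an integer. There are $\varepsilon_0,C_2>0$ such that, for every input of rate $r$ with $\xi(0)=0$ and $\sup|\xi|\le\varepsilon_0$,

$$\int_0^t|\xi|^2\le C_2\int_0^{t+1}\ell\qquad\text{for all }t\ge0. \tag{13}$$

*Proof.* Put $N=r+2<3K+2$ and $R=4N/\sigma+1$. Consider trajectories on $[-R,R]$ with at most $N$ pieces, $|\xi(0)|=1$ and $|\xi|\le2$. They are parametrized by a compact set of states, switching times and input values, and $\int\ell$ is continuous on this set.

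Suppose $\int\ell=0$ for one of them. By Lemma 1, each piece on which $\xi\not\equiv0$ lasts at most $4/\sigma$. So $\xi$ vanishes somewhere on each side of time $0$. This gives a loop with at most $N$ pieces, contrary to Lemma 1. Hence $\int\ell\ge c_0>0$ for all these trajectories.

Now take $\varepsilon_0=1/(2R)$ and a trajectory as in the statement. Extend $\xi$ and $u$ by zero to negative times. Call an interval $I=(t^*-Ra,t^*+Ra)$ *good* if $a=|\xi(t^*)|>0$ and $|\xi|\le2a$ on $I$. A good interval has length at most one, so it contains at most $N$ pieces. Rescaling time and state by $a$ gives $\int_I\ell\ge c_0a^3$. Therefore

$$\int_I|\xi|^2\le8Ra^3\le\frac{8R}{c_0}\int_I\ell. \tag{14}$$

Every time at which $\xi\ne0$ lies in a good interval. To see this, start with that time as the center. If the interval is not good, move the center to a point in it where $|\xi|$ is more than twice as large, and repeat. The process stops because $\xi$ is bounded. The total displacement is less than the final radius, since the radii more than double at each step.

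A compact subset of $\{\xi\ne0\}\cap[0,t]$ has a minimal finite cover by good intervals. No point belongs to more than two of them, and all lie in $(-\infty,t+1]$. Summing (14) and exhausting by compact subsets gives (13) with $C_2=16R/c_0$. ∎

Now let $r<3K$, and start at $\xi=0$, $z=z_0>0$. Suppose an input of rate $r$ satisfies (2). Then $|\mathbf 1^Ty|^3\le C_3\varepsilon|\xi|^2$, where $C_3$ depends only on the dimension. For $\varepsilon\le\min(\varepsilon_0,1/(C_2C_3))$, equations (8) and (13) give

$$z(t+1)\ge z_0-C_3\varepsilon\int_t^{t+1}|\xi|^2.$$

Since $\xi(t)\to0$, we get $\liminf z(t)\ge z_0>0$, contradicting (2). Thus $r^*\ge3K$, which completes item 2. Item 3 follows from (3) and the controller constructed above. ∎

### D. Proof of Theorem 3

Let $L=\lfloor T/(4\kappa t_s)\rfloor$, and define $t>0$ and $\rho$ by

$$\rho=ct^k=2e^{2\Lambda T}C_0t^3/L^2.$$

Then $t=O(t_s^{2/(k-3)})$, and $t\le\min(t_0,1,T/4)$ for small $t_s$.

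For $|\theta|\le\rho$, let $u_\theta$ be the continuous family steering $\theta$ to $0$ in time $t$, and let $v_\theta$ be given by Proposition 1. The map $G(\theta)=(\Phi^{v_\theta})^{-1}(0)$ is continuous, and

$$|G(\theta)-\theta|\le e^{\Lambda T}|\Phi^{v_\theta}(\theta)|\le\rho/2.$$

We use the standard fixed-point argument, as in [6]. For $|y|\le\rho/2$, the map $\theta\mapsto\theta-G(\theta)+y$ sends the closed ball of radius $\rho$ into itself. By Brouwer's theorem, $G(\theta)=y$ for some $\theta$. The corresponding $v_\theta$ steers $y$ exactly to $0$.

If $|x(0)|\le e^{-\Lambda T}\rho/2$, the state $y$ at time $T/4$ under zero input satisfies $|y|\le\rho/2$. One burst brings it to the origin, where it stays. Bounded speed gives $\sup|x|=O(\rho+t)=O(t)$, which is (5).

Without continuity, in each cycle apply the approximation of an input that steers the predicted state to $0$ in time $t$. If $|x_j|\le e^{-\Lambda T}\rho/2$, then

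$$|x_{j+1}|\le e^{\Lambda T}C_0t^3/L^2=e^{-\Lambda T}\rho/2.$$

The cycles can therefore be repeated indefinitely, and (5) follows as before. ∎

### E. Proof of Theorem 4

*Controllability.* Let $a>0$ be small and $|(y,z)|\le a^k$. Apply the constant input $-y/a$ for time $a$. This reaches $(0,z_1)$, where $z_1$ is continuous in the initial state and $|z_1|\le2a^k$.

Next raise $y_3$ to $a$ at unit speed, hold it there for time $2\pi a$, and lower it to $0$ at unit speed. Put $b=a/\lfloor a^{1-m}\rfloor$, which lies in $[a^m,2a^m]$. During the hold, follow

$$(y_1,y_2)(\tau)=\vartheta b\,\big(\cos(\tau/b)-1,\ -\sin(\tau/b)\big),\qquad 0\le\vartheta\le1.$$

The inputs are admissible, and the number of turns is an integer. Over these turns, $y_1^2+y_2^2$ has mean $2\vartheta^2b^2$ and $y_1u_2$ has mean $-\vartheta^2b/2$. So $y$ returns to $0$, and $z$ changes by $P-\vartheta^2Q$, where

$$P=\int y_3^{2m}\in\big[2\pi a^k,(2\pi+2)a^k\big],\qquad Q=2\pi a\,(6a^mb-2b^2)\ge8\pi a^k.$$

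The choice $\vartheta=\sqrt{(P+z_1)/Q}$ lies in $[0,1]$, depends continuously on the initial state, and brings $z$ to $0$. The total time is $(3+2\pi)a$. This proves continuous local controllability of order $k$.

Repeating such maneuvers changes $z$ by any desired amount at $y=0$. Since $y$ can be moved freely, the system is globally controllable.

*Lower bound.* On $[j,j+1]$, let $a=\max|y_3|$, and suppose $a\le\varepsilon_r<1$. Since $y_3$ is 1-Lipschitz,

$$\int_j^{j+1}y_3^{2m}\ge\int_0^a(a-\tau)^{2m}\,d\tau=a^k/k.$$

Using $|u_2|\le1$ and completing the square in $|y_1|$ gives

$$\dot z\ge y_3^{2m}+|u_2|\,(y_2^2-36a^{2m}).$$

On an interval where $u_2$ does not change sign, $y_2$ is monotone. The last term then integrates to at least

$$\int_{-6a^m}^{6a^m}(\zeta^2-36a^{2m})\,d\zeta=-288a^{3m}.$$

There are at most $r+1$ such intervals, and $m-1=(k-3)/2$. Hence

$$z(j+1)-z(j)\ge a^k\Big(\frac1k-288(r+1)a^{m-1}\Big)\ge0. \tag{15}$$

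If (7) failed, we would have $z(j)\ge z(0)>0$ for all $j$, contradicting convergence. ∎

### F. Proof of Corollary 1

For item 1, convergence would give $|y_3|\le\varepsilon_r$ for all large times. The right side of (6) does not depend on $z$, so (15) becomes

$$z(j+1)-z(j)\ge\int_j^{j+1}\frac{\delta\,dt}{1+t}.$$

These increments have infinite sum, which is a contradiction.

For item 2, let $r$ be the integer part of the bound in (3). Zero input keeps $(0,z_0)$ fixed, so $J_0$ is at most a quantity that tends to zero with $z_0$. Summing the contractive constraint gives

$$\int_0^\infty M(x(t))\,dt\le J_0.$$

The speed is bounded in the unit ball, so crossing the shell $\varepsilon_r/2\le|x|\le\varepsilon_r$ contributes at least a fixed positive amount to this integral. For small $z_0$, the trajectory therefore stays in $|x|\le\varepsilon_r$. Then $M(x(t))$ is uniformly continuous and integrable, so it tends to zero by Barbalat's lemma. Hence $x(t)\to0$, contradicting (7). ∎
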